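\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relu}{ReLU}

\title{Pruning and Merging Neurons with No Assumptions:\\ Optimal Convex Hull Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-independent way to compress a layer of neurons is to approximate the convex hull of their weight vectors by a few points. We determine, up to absolute constants, how well this can be done when nothing is assumed about the weights or the inputs. Keeping $N\ge 2d$ of the neurons in $\R^d$ gives worst-case distortion $\Theta(d/\log(N/d))$. If neurons may also be averaged, the distortion is $\Theta(d/\log N)$, already for $N\ge d+d^{0.6}$. No network of polynomial size, whatever its architecture, does better than order $d/\log d$. Geometrically, the largest Banach--Mazur distance from a convex body to the polytopes with $N$ vertices is $\Theta(d/\log N)$ for $d+d^{0.6}\le N\le e^d$. This answers a question of Huang and Rudelson, who asked whether a good choice of center improves Szarek's bound $O(d/\log(N/d))$. No center does when $N\ge d^{1+\eps}$, while for linear $N$ the bound can be improved by a factor of $\log d$.
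\end{abstract}

\section{Introduction and Background}

Trained neural networks are often too large for the devices that should run them, and removing whole neurons is the most direct remedy. One would like a guarantee for the smaller network that holds for every input and requires nothing of the trained weights.

\textbf{Assumptions in provable pruning.} Represent a layer by the set $P\subseteq\R^d$ of its weight vectors. The coresets of Mussay et al.~\cite{mussay} give an additive guarantee when weights and inputs have bounded norms. Tukan, Mualem and Maalouf~\cite{tukan} obtained a multiplicative guarantee, and asked in effect how far the assumptions can be removed. Their coreset size still depends on a complexity measure $\mu(P)$, the largest ratio between the negative and the positive parts of the pre-activations~\cite{munteanu}. This ratio can be infinite. Indeed, when $P$ is in convex position, a query with a bias can activate any one neuron alone, so no neuron can be dropped. A guarantee without assumptions must therefore allow some geometric slack. We determine how much.

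\subsection{Coresets for Pruning}

The construction in~\cite{tukan} rests on one step that needs no assumption. The L\"owner ellipsoid and Carath\'eodory's theorem produce $O(d^2)$ neurons whose convex hull, dilated by $d^{3/2}$, contains $P$. This is the object we study.

\begin{definition}[Hull coreset]\label{def:core}
Let $P\subseteq\R^d$ be compact, $K=\conv(P)$ and $\tau\ge1$. A finite set $S\subseteq K$ is a \emph{$\tau$-coreset} if there is a center $c\in K$ with
\[
c+\tfrac1\tau(K-c)\subseteq\conv(S).
\]
We call $\tau$ the \emph{distortion}. We speak of \emph{pruning} when $S\subseteq P$ is required, and of \emph{merging} when $S$ may contain convex combinations of neurons.
\end{definition}

Write $p_\tau=c+(p-c)/\tau$. For every non-decreasing activation $\phi$, input $x$ and bias $b$, a $\tau$-coreset satisfies
\begin{equation}\label{eq:act}
\max_{p\in P}\phi(p_\tau^Tx+b)\le\max_{q\in S}\phi(q^Tx+b)\le\max_{p\in P}\phi(p^Tx+b).
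\end{equation}
For $\phi=\relu$ this is equivalent to the definition. Another equivalent form is that the maxout unit $x\mapsto\max_{p\in P}p^Tx$ is preserved up to a factor $\tau$ on all inputs, once the linear term $c^Tx$ is split off.

Let $\tau_{\rm prune}(d,N)$ and $\tau_{\rm merge}(d,N)$ be the best distortion attainable with $|S|\le N$, in the worst case over finite $P\subseteq\R^d$.

\textbf{The geometric problem.} Merging is the approximation of a convex body by a polytope with $N$ vertices. For centrally symmetric bodies the distortion is $\sqrt{d/\log N}$ up to logarithmic factors~\cite{barvinok}. For general bodies the best known bound is Szarek's $O(d/\log(N/d))$~\cite{szarek,naszodi}, whose center is the centroid. Huang and Rudelson~\cite{HR} showed that this is essentially optimal for that center. They left open whether it is optimal for every center, or whether some unknown center does better.

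\subsection{Our contribution}

We find both quantities up to absolute constants; see Theorem~\ref{thm:main} and Table~\ref{tab}. In particular:
\begin{enumerate}
\item[(i)] \textbf{Merging gains a logarithm almost for free.} A simplex needs distortion $d$ for the ball. With only $d^{0.6}$ more vertices, every convex body admits distortion $O(d/\log d)$.
\item[(ii)] \textbf{Pruning is strictly weaker.} Its optimal size is $\Theta(d)\cdot e^{\Theta(d/\tau)}$, so the same distortion requires $d^{1+\Omega(1)}$ neurons.
\item[(iii)] \textbf{Nothing of polynomial size does better.} The lower bound holds for every center, and it extends to networks of any architecture, linear programs and data structures; see Theorem~\ref{thm:any}.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Worst-case distortion with $2d\le N\le e^d$ points and a free center. The earlier lower bound is the classical one for the Euclidean ball. The earlier pruning bound, valid for $N\ge2d^2$, combines Szarek's bound with Carath\'eodory's theorem.}\label{tab}
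\medskip
\begin{tabular}{lccc}
\toprule
 & Earlier lower bound & Earlier upper bound & This paper\\
\midrule
Merging & $\Omega(\sqrt{d/\log(N/d)})$ & $O(d/\log(N/d))$ & $\Theta(d/\log N)$\\
Pruning & $\Omega(\sqrt{d/\log(N/d)})$ & $O(d/\log(N/d^2))$ & $\Theta(d/\log(N/d))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}

\subsection{Preliminaries}

\textbf{Notations.} Throughout, $d\ge2$, logarithms are natural, and $C$ is an absolute constant that may change between occurrences. A \emph{query} is an affine function $f(p)=p^Tx+b$. In upper bounds we assume that $K$ has nonempty interior, since otherwise we can work in its affine hull.

The Banach--Mazur distance of convex bodies $K,Q$ is the least $\tau$ such that some affine image of $Q$ lies in $K$ and contains a translate of $K/\tau$. For $\tau>1$, a translate of $K/\tau$ inside $K$ has the form $c+(K-c)/\tau$, and iterating this contraction shows that $c\in K$. Thus Definition~\ref{def:core} does not restrict the center.

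We use three known results.

\begin{theorem}[Gr\"unbaum's inequality~\cite{grunbaum,LV}]\label{thm:grun}
If $Y$ has a log-concave density on $\R^d$ and $f$ is affine, then $\Pr[f(Y)\ge f(\E Y)]\ge1/e$.
\end{theorem}

\begin{theorem}[Reis and Rothvoss~\cite{RR}]\label{thm:RR}
For every $A\in\R^{n\times r}$ and $0<\eps\le1$ there is a nonnegative diagonal matrix $D$ with at most $Cr/\eps^2$ nonzero entries such that $(1-\eps)\|Ax\|_1\le\|DAx\|_1\le(1+\eps)\|Ax\|_1$ for all $x\in\R^r$.
\end{theorem}

\begin{theorem}[Sign patterns; {\cite[Theorem 6.2.1]{matousek}}]\label{thm:signs}
For $s\ge W\ge2$, any $s$ real polynomials of degree at most $D$ in $W$ variables have at most $(50Ds/W)^W$ sign patterns in $\{-,0,+\}^s$.
\end{theorem}

\subsection{Novelty - a Gaussian weight and a join of balls}

\textbf{Upper bound.} A coreset has to meet every halfspace that meets the shrunken body. In~\cite{szarek,naszodi} each such halfspace is shown to contain an $e^{-O(d/\tau)}$ fraction of the volume of $K$. Random points then meet all of them, at the price of a factor $d$ for the dimension of the family of halfspaces.

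We pay for the dimension additively. A first set of slightly more than $d$ points deals with every query except those whose values on these points have small $\ell_1$ norm. Such queries form a class of low complexity, provided that the random points fluctuate little in the corresponding coordinates. Uniform points need not have this property, so we multiply the uniform density by a narrow Gaussian. The key fact is that, for a suitably placed Gaussian, the bound on the mass of a halfspace loses only a constant factor.

\textbf{Lower bound.} Place $H$ Euclidean balls of dimension about $d/H$ in independent affine subspaces, and take their convex hull. Any center gives weight at most $1/H$ to one of the balls. Shrinking by a factor smaller than $H$ then leaves that ball's cone almost as wide as it was, and approximating it takes $e^{\Omega(d/H)}$ points.

\subsection{Our Pruning Scheme}

\textbf{Algorithm 1 (merging).}
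\begin{enumerate}\itemsep0pt
\item Choose $n=d+1+\lceil\sqrt{d\log d}\,\rceil$ points $p_i\in P$ maximizing $\det\sum_i(p_i,1)(p_i,1)^T$.
\item In the Euclidean norm defined by these points, place a Gaussian so that its mass in $K$ is largest. Call its center $z$.
\item Draw $Y_1,\dots,Y_M$ from this Gaussian conditioned on $K$.
\item Return $S=\{p_1,\dots,p_n,z,Y_1,\dots,Y_M\}$ and $c=\frac12\left(z+\frac1n\sum_ip_i\right)$.
\end{enumerate}

\textbf{Algorithm 2 (pruning).}
\begin{enumerate}\itemsep0pt
\item Move the centroid of $K$ to the origin, and spread the uniform measure of $K$ onto $P$.
\item Apply Theorem~\ref{thm:RR} to the weighted vectors $(p,1)$.
\item Add at most $d+1$ points of $P$ to restore mean zero. Return the support, with $c=0$.
\end{enumerate}

\textbf{Overview.} In Algorithm 1, the two halves of the center serve the first $n$ points and the random points, respectively. In Algorithm 2, the first step gives weights whose complexity measure is bounded on the queries that matter. So the quantity that is assumed to be small in~\cite{tukan} is here small by construction.

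\subsection{Analysis}

All proofs are in Appendix~\ref{sec:proofs}. We begin with the dual form of the definition.

\begin{lemma}\label{lem:dual}
Let $S\subseteq K$ be finite and $c\in\conv(S)$. Then $S$ is a $\tau$-coreset with center $c$ if and only if every affine $f$ with $f\le0$ on $S$ satisfies $\max_Kf\le(\tau-1)|f(c)|$.
\end{lemma}

The first step of Algorithm 1 yields a volumetric spanner. This is known~\cite{HK,BMV}, and we include the short proof.

\begin{lemma}\label{lem:span}
Let $k\ge0$ be an integer, $n=d+1+k$ and $R^2=(d+1)/(k+1)$. There are $p_1,\dots,p_n\in P$ and an injective affine map $\lambda:\R^d\to\R^n$ such that $f(y)=\sum_i\lambda_i(y)f(p_i)$ for all affine $f$ and all $y$, and $\|\lambda(y)\|_2\le R$ for $y\in K$.
\end{lemma}

The next lemma is the main new tool.

\begin{lemma}[Gaussian weight]\label{lem:gauss}
Let $K$ be a convex body of diameter at most $2R$ in a $d$-dimensional Euclidean space. Let $0<\theta<1$ and $\sigma=2\theta R$. There is a random point $Y\in K$, with mean $z$, such that
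\begin{enumerate}
\item[(i)] $\E e^{\ip{s}{Y-z}}\le e^{\sigma^2|s|^2/2}$ for every vector $s$, and
\item[(ii)] $\Pr\left[f(Y)\ge(1-\theta)f(z)+\theta\max_Kf\right]\ge(1-\theta)^d/60$ for every affine $f$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Merging]\label{thm:merge}
For $\tau\ge9$, every convex body in $\R^d$ has a $\tau$-coreset of size at most $d+C\sqrt{d\log d}\;e^{20d/\tau}$.
\end{theorem}

We turn to Algorithm 2.

\begin{lemma}[Bounded complexity measure]\label{lem:mu}
Let $P$ be finite, let $K$ have centroid $0$, let $\tau\ge2$, and put $\gamma=e^{-1-3(d+1)/\tau}$. There are probability weights $w$ on $P$ with mean $0$ such that
\[
\sum_{p\in P}w(p)\relu(p^Tx-t)\ge\gamma t\qquad\text{whenever }0<t\le\tfrac1\tau\max_{p\in P}p^Tx .
\]
\end{lemma}

The negative part of such a query exceeds its positive part by exactly $t$. Hence their ratio is at most $1+1/\gamma$.

\begin{theorem}[Pruning]\label{thm:prune}
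Let $\tau\ge2$. Every finite $P\subseteq\R^d$ has a $\tau$-coreset $S\subseteq P$ with $|S|\le Cd\,e^{6d/\tau}$. There is a finite $P\subseteq\R^d$ for which every $\tau$-coreset $S\subseteq P$ has $|S|\ge\frac{d}{192}e^{d/(96\tau)}$.
\end{theorem}

For the lower bounds, fix an integer $1\le H\le(d+1)/2$. Put $m=\lfloor(d+1)/H\rfloor-1$, and choose integers $m_i\ge m$ with $\sum_{i=1}^H(m_i+1)=d+1$. Identify $\R^d$ with the affine space of tuples $(v_i,t_i)_{i\le H}$, where $v_i\in\R^{m_i}$, $t_i\in\R$ and $\sum_it_i=1$. The \emph{join of balls} is the convex body
\[
J_H=\{(v_i,t_i)_{i\le H}:\ \|v_i\|_2\le t_i\text{ for all }i\}.
\]

\begin{theorem}[Every center]\label{thm:join}
Let $L=\log(3N)$ and $1\le H\le d/(10L)$. Every $d$-dimensional polytope with at most $N$ vertices, or at most $N$ facets, is at Banach--Mazur distance at least $1+\sqrt{Hd/(10L)}$ from $J_H$. For $H=\lfloor d/(10L)\rfloor$ this is at least $d/(10\log(3N))$.
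\end{theorem}

Together these give the main result.

\begin{theorem}[Optimal hull coresets]\label{thm:main}
With absolute implied constants,
\begin{align*}
\tau_{\rm merge}(d,N)&=\Theta\left(\frac d{\log N}\right) &&\text{for }d+d^{0.6}\le N\le e^d,\\
\tau_{\rm prune}(d,N)&=\Theta\left(\frac d{\log(N/d)}\right) &&\text{for }2d\le N\le e^d.
\end{align*}
The first expression is also the order of the largest Banach--Mazur distance from a convex body in $\R^d$ to the set of polytopes with at most $N$ vertices.
\end{theorem}

\subsection{Extensions}

\textbf{Arbitrary architectures.} One may hope to do better by replacing the layer with a different kind of object. A \emph{scheme of complexity $W$} is a family of real functions $g_\vartheta$ on queries, with $\vartheta\in\R^W$, that has the following property. For each fixed query $f$, whether $g_\vartheta(f)>0$ is determined by the signs of at most $2^W$ polynomials in $\vartheta$ of degree at most $2^W$.

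Feedforward ReLU networks with $s$ units and arbitrary real weights form a scheme with $W=O((s+d)^2)$. To see this, connect each unit to the input and to all earlier units. For each of the $2^s$ activation patterns, the pre-activations and the output are polynomials of degree at most $s+1$ in the weights. Linear programs of size $s$ are covered by taking the minors of their matrices, and $W$-bit data structures by taking the coordinates of $\vartheta$.

The scheme \emph{$\tau$-summarizes} $P$ if there are $\vartheta$ and $c\in\conv(P)$ such that $g_\vartheta(f)>0$ whenever $f(p_\tau)>0$ for some $p\in P$, and $g_\vartheta(f)\le0$ whenever $f\le0$ on $P$.

\begin{theorem}\label{thm:any}
Let $\tau\ge2$ and $W\ge d$. If a scheme of complexity $W$ $\tau$-summarizes every full-dimensional finite $P\subseteq\R^d$, then $\tau\ge d/(C\log W)$.
\end{theorem}

\textbf{Sums of ReLUs.} Consider the guarantee
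\[
\Lambda^{-1}\sum_{p\in P}\relu(f(p_\tau))\le g(f)\le\Lambda\sum_{p\in P}\relu(f(p))\qquad\text{for all queries }f,
\]
where $\Lambda$ is any finite number and may depend on $P$. Such a $g$ is a $\tau$-summary. Conversely, by~\eqref{eq:act}, the layer $g(f)=\sum_{q\in S}\relu(f(q))$ of a $\tau$-coreset satisfies it with $\Lambda=\max(|P|,|S|)$. So at polynomial size, $\Theta(d/\log d)$ is exactly the slack needed for any multiplicative guarantee without assumptions.

\textbf{Dependence on asymmetry.} Let $\mu_\infty(K)$ be the least $\mu$ such that $o-(K-o)/\mu\subseteq K$ for some $o\in K$. This is Minkowski's measure of asymmetry, and it lies in $[1,d]$. It is the analogue of $\mu(P)$ with maxima in place of sums.

\begin{theorem}\label{thm:asym}
Let $\mu=\mu_\infty(K)$. Distortion $1+\sqrt{(2d+1)(\mu+1)}$ is attained by merging with $4d+2$ points, and by pruning with $(2d+1)(d+2)$ points. Moreover, $\mu_\infty(J_H)\le2H-1$.
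\end{theorem}

With Theorem~\ref{thm:join}, this shows that the optimal distortion at sizes from $Cd^2$ to any fixed power of $d$ is $\sqrt{\mu d}$, up to logarithmic factors.

\textbf{Counting convex bodies.} Pisier~\cite{pisier} estimated the metric entropy of the Banach--Mazur compactum of symmetric bodies, and Szarek~\cite{szarek} considered general bodies. Theorem~\ref{thm:any} gives a lower bound in which $\tau$ appears to the first power.

\begin{corollary}\label{cor:bm}
If every convex body in $\R^d$ is within Banach--Mazur distance $\tau$ of one of $\mathcal N$ fixed bodies, then $\log\mathcal N\ge C^{-1}e^{d/(C\tau)}-Cd^2$.
\end{corollary}

\section{Related work}

\textbf{Coresets for ReLU.} The complexity measure originates in~\cite{munteanu}. When it is bounded, $\tilde O(\mu d/\eps^2)$ neurons preserve a sum of ReLUs up to $1\pm\eps$~\cite{MO}. Lower bounds from queries that isolate a single point appear in~\cite{munteanu,mussay}. Our examples use such queries too, and keep them effective after shrinking about an arbitrary center. Streaming constructions of hull coresets are given in~\cite{MMO}.

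\textbf{Polytopes with few vertices.} A simplex of maximal volume has distortion at most $d+2$~\cite{lassak}, and $O(d)$ random points give distortion $O(d)$ about the centroid~\cite{BCH}. The homothety argument behind Lemma~\ref{lem:gauss}(ii) and Lemma~\ref{lem:mu} is the one used for the uniform measure in~\cite{szarek,naszodi}. Lower bounds for prescribed centers were proved by Huang~\cite{huang} for the center of John's ellipsoid, and by Huang and Rudelson~\cite{HR} for the centroid, for both vertices and facets.

\textbf{Succinct descriptions.} Litvak, Rudelson and Tomczak-Jaegermann~\cite{LRT} proved lower bounds of order about $\sqrt d$ for approximation by projections of polytopes with few facets. Counting sign patterns to bound the capacity of real-parameter families is the method of Goldberg and Jerrum~\cite{GJ}.

\section{Conclusions and Future Work}

We determined the optimal distortion of hull coresets without assumptions, for pruning and for merging. In the worst case, summaries of polynomial size improve on the factor $d$ of the L\"owner ellipsoid by a factor of order $\log d$, and by no more.

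These are existence results: we claim no running time and report no experiments. The upper bound in Theorem~\ref{thm:prune} uses the recent preprint~\cite{RR}. Talagrand's theorem~\cite{talagrand} can replace it at the cost of a factor $\log d$ in the size. The merging bounds and all lower bounds are independent of it.

\textbf{Future work includes} (i) efficient versions of both algorithms, (ii) the least $k$ for which $d+k$ vertices give distortion $O(d/\log d)$, and (iii) the exact dependence on $N$ at a given asymmetry.

\appendix
\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}
By separation, a point lies in $\conv(S)$ exactly when every affine $f$ that is nonpositive on $S$ is nonpositive at that point. For such $f$ we have $f(c)\le0$, and therefore
\[
\tau f\left(c+\tfrac1\tau(y-c)\right)=f(y)-(\tau-1)|f(c)|.
\]
Take the maximum over $y\in K$. \qed

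\subsection{Proof of Lemma~\ref{lem:span}}
Write $\hat y=(y,1)$. Choose $p_1,\dots,p_n\in P$, with repetitions allowed, to maximize the determinant of $A=\sum_i\hat p_i\hat p_i^T$. This matrix is invertible because $K$ has nonempty interior. Put $\lambda_i(y)=\hat p_i^TA^{-1}\hat y$. Then $\sum_i\lambda_i(y)\hat p_i=\hat y$, which gives injectivity and the identity for affine functions. Also $\|\lambda(y)\|_2^2=\hat y^TA^{-1}\hat y$.

For $y\in P$ let $A'=A+\hat y\hat y^T$. Deleting one term $uu^T$ of its $n+1$ terms leaves determinant $(1-u^TA'^{-1}u)\det A'$, and this is at most $\det A$ by maximality. The numbers $u^TA'^{-1}u$ sum to $d+1$. Summing over the terms gives
\[
(n+1)\det A\ge(k+1)\det A'=(k+1)\left(1+\|\lambda(y)\|_2^2\right)\det A .
\]
Thus $\|\lambda(y)\|_2\le R$ on $P$, and by convexity on $K$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
The function $Z(u)=\int_Ke^{-|y-u|^2/(2\sigma^2)}\,dy$ is positive, continuous and vanishes at infinity. Let $z$ maximize it. Let $Y$ have the log-concave density $e^{-|y-z|^2/(2\sigma^2)}/Z(z)$ on $K$. Completing the square,
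\[
\E e^{\ip s{Y-z}}=e^{\sigma^2|s|^2/2}\,\frac{Z(z+\sigma^2s)}{Z(z)}\le e^{\sigma^2|s|^2/2}.
\]
This is (i). Comparing first-order terms at $s=0$ gives $\E Y=z$, so $z\in K$.

For (ii), let $y^*$ maximize $f$ on $K$, and let
\[
G=\{y\in K:\ f(y)\ge f(z),\ \ip{y-z}{y^*-z}\le4\sigma R\}.
\]
Since $|y^*-z|\le2R$, part (i) and Markov's inequality show that the second condition fails with probability at most $e^{-2}$. By Theorem~\ref{thm:grun}, $\Pr[Y\in G]\ge e^{-1}-e^{-2}$.

The map $Ty=(1-\theta)y+\theta y^*$ sends $G$ into $K$, and every point of $TG$ satisfies the inequality in (ii). For $y\in G$,
\begin{align*}
|Ty-z|^2&=(1-\theta)^2|y-z|^2+2\theta(1-\theta)\ip{y-z}{y^*-z}+\theta^2|y^*-z|^2\\
&\le|y-z|^2+8\theta\sigma R+4\theta^2R^2=|y-z|^2+5\sigma^2 .
\end{align*}
The Jacobian of $T$ is $(1-\theta)^d$. Hence
\[
\Pr[Y\in TG]\ge(1-\theta)^de^{-5/2}(e^{-1}-e^{-2})\ge(1-\theta)^d/60 .
\]
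This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:merge}}
Apply Lemma~\ref{lem:span} with $P=K$ and $k=\lceil\sqrt{d\log d}\,\rceil\le d$. Then $n\le3d$ and $R^2\le2\sqrt{d/\log d}$. Give $\R^d$ the Euclidean norm $|v|=\|\lambda(v)-\lambda(0)\|_2$. In this norm $K$ has diameter at most $2R$, and each $\lambda_i$ is $1$-Lipschitz. Put
\[
t=\frac2{\tau-1},\qquad\theta=2t\le\min\left\{\frac12,\frac{9}{2\tau}\right\},\qquad q=\frac{(1-\theta)^d}{60}\ge\frac{e^{-9d/\tau}}{60},
\]
where we used $1-s\ge e^{-2s}$ for $0\le s\le1/2$. Take $Y,z,\sigma$ from Lemma~\ref{lem:gauss}. Let $\mathcal F$ be the class of affine functions $f$ with
\begin{equation}\label{eq:class}
\sum_{i=1}^n|f(p_i)|\le nt\qquad\text{and}\qquad|f(z)|\le t .
\end{equation}

\textbf{A small sample suffices for $\mathcal F$.} Let $Y_1,\dots,Y_M$ be independent copies of $Y$, and let $\epsilon_1,\dots,\epsilon_M$ be independent random signs. The function $\psi(s)=\min\{1,\relu(s)/t\}$ is $(1/t)$-Lipschitz and vanishes at $0$. By symmetrization and the contraction principle~\cite{LT},
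\[
\Delta:=\E\sup_{f\in\mathcal F}\Big(\E\psi(f(Y))-\frac1M\sum_j\psi(f(Y_j))\Big)\le\frac2{tM}\,\E\sup_{f\in\mathcal F}\sum_j\epsilon_jf(Y_j).
\]
By Lemma~\ref{lem:span},
\[
\sum_j\epsilon_jf(Y_j)=f(z)\sum_j\epsilon_j+\sum_if(p_i)X_i,\qquad X_i=\sum_j\epsilon_j\left(\lambda_i(Y_j)-\lambda_i(z)\right).
\]
Lemma~\ref{lem:gauss}(i) gives $\E e^{sX_i}\le e^{M\sigma^2s^2/2}$ for all real $s$, so $\E\max_i|X_i|\le\sigma\sqrt{2M\log(2n)}$. With~\eqref{eq:class} we get
\[
\Delta\le\frac2{\sqrt M}\left(1+n\sigma\sqrt{2\log(2n)}\right).
\]
Since $n\sigma=2n\theta R\le27Rd/\tau$, we have $\Delta<q$ for some
\[
M\le C\left(1+(d/\tau)^2R^2\log d\right)e^{18d/\tau}\le C\sqrt{d\log d}\;e^{20d/\tau}.
\]
Fix a sample for which the supremum in the definition of $\Delta$ is less than $q$. Then
\begin{equation}\label{eq:hit}
f\in\mathcal F\ \text{ and }\ \Pr[f(Y)\ge t]\ge q\quad\Longrightarrow\quad f(Y_j)>0\text{ for some }j .
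\end{equation}

\textbf{Every violating query lies in $\mathcal F$.} Let $S=\{p_1,\dots,p_n,z,Y_1,\dots,Y_M\}$, $\bar p=\frac1n\sum_ip_i$ and $c=(\bar p+z)/2$. The size of $S$ is as claimed. Suppose that $S$ is not a $\tau$-coreset with center $c$. By Lemma~\ref{lem:dual} and scaling, there is an affine $f$ with $f\le0$ on $S$, $\max_Kf=1$ and $|f(c)|<1/(\tau-1)$. All the values $f(p_i)$ and $f(z)$ are nonpositive, so
\[
\frac1n\sum_i|f(p_i)|+|f(z)|=2|f(c)|<t .
\]
Thus $f\in\mathcal F$. Moreover $(1-\theta)f(z)+\theta\ge\theta-t=t$, so Lemma~\ref{lem:gauss}(ii) gives $\Pr[f(Y)\ge t]\ge q$. Now~\eqref{eq:hit} contradicts $f\le0$ on $S$. \qed

\subsection{Proof of Lemma~\ref{lem:mu}}
Triangulate $K$ with vertices in $P$. Draw $U$ uniformly from $K$, and then draw a vertex of its simplex according to the barycentric coordinates of $U$. Let $w$ be the law of this vertex. It has mean $\E U=0$. By Jensen's inequality, $\sum_pw(p)\relu(p^Tx-t)\ge\E\relu(U^Tx-t)$.

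Let $p^*\in P$ attain $h=\max_{p\in P}p^Tx>0$, and let $K_+=\{y\in K:y^Tx\ge0\}$. For $0<\theta<1$, the set $\theta p^*+(1-\theta)K_+$ lies in $\{y\in K:y^Tx\ge\theta h\}$. By Theorem~\ref{thm:grun}, $\Pr[U^Tx\ge\theta h]\ge(1-\theta)^d/e$. So for $t\le h/\tau$,
\[
\E\relu(U^Tx-t)\ge\frac he\int_{1/\tau}^1(1-\theta)^d\,d\theta=\frac h\tau\cdot\frac{\tau}{e(d+1)}\left(1-\frac1\tau\right)^{d+1}\ge\gamma t .
\]
The last step uses $1-1/\tau\ge e^{-2/\tau}$ and $\tau/(d+1)\ge e^{-(d+1)/\tau}$. \qed

\subsection{Proof of Theorem~\ref{thm:prune}}\label{sec:prune}

\textbf{Upper bound.} Move the centroid to $0$, take $w,\gamma$ from Lemma~\ref{lem:mu}, and put $\eps=\gamma/4$. Apply Theorem~\ref{thm:RR} to the rows $w(p)(p,1)$. This gives weights $u\ge0$, supported on at most $C(d+1)/\eps^2\le Cd\,e^{6d/\tau}$ points, such that for every affine $f$,
\begin{equation}\label{eq:l1}
(1-\eps)\sum_pw(p)|f(p)|\le\sum_pu(p)|f(p)|\le(1+\eps)\sum_pw(p)|f(p)| .
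\end{equation}
Taking $f=1$ shows that $\sum_pu(p)\in[1-\eps,1+\eps]$.

Let $r=\sum_pu(p)p$. If $p^Tx\le1$ on $P$, then $f(p)=1-p^Tx$ is nonnegative on $P$, and~\eqref{eq:l1} gives $\sum_pu(p)-r^Tx\le1+\eps$. Hence $-r^Tx\le2\eps$. By the bipolar theorem, $-r\in2\eps K$. By Carath\'eodory's theorem we can add total weight $2\eps$ on at most $d+1$ points of $P$ to obtain weights $u'\ge u$ with
\[
\sum_pu'(p)p=0,\qquad\sum_pu'(p)\le1+3\eps .
\]
Let $S$ be the support of $u'$.

Fix $x\ne0$ and put $t=\frac1\tau\max_{p\in P}p^Tx>0$. Since $w$ has mean $0$, Lemma~\ref{lem:mu} gives
\[
\sum_pw(p)|t-p^Tx|=t+2\sum_pw(p)\relu(p^Tx-t)\ge(1+8\eps)t .
\]
If $p^Tx\le t$ held on all of $S$, we would get
\[
(1+3\eps)t\ge\sum_pu'(p)(t-p^Tx)\ge\sum_pu(p)|t-p^Tx|\ge(1-\eps)(1+8\eps)t,
\]
which is false for $0<\eps<1/2$. So $\max_{p\in S}p^Tx>t$ for every $x\ne0$, and $K/\tau\subseteq\conv(S)$.

\textbf{A computation in $J_H$.} Let $p_{i,v}$ be the point whose $i$th block is $(v,1)$ and whose other blocks vanish. For a unit vector $a\in\R^{m_i}$ and $0<\alpha<1$, consider the query $f_{i,a}=\ip{v_i}a-\alpha t_i$. If $c\in J_H$ and $\ip{v_i(c)}a\ge0$, then
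\begin{equation}\label{eq:key}
\tau f_{i,a}\left(c+\tfrac1\tau(p_{i,a}-c)\right)\ge1-\alpha-(\tau-1)\,\alpha\,t_i(c).
\end{equation}
The sign condition holds for at least one of $a$ and $-a$. We also use Hoeffding's inequality: for $a$ uniform in $\{\pm\ell^{-1/2}\}^\ell$ and $v\in\R^\ell$,
\begin{equation}\label{eq:hoef}
\Pr\left[|\ip va|>\alpha\|v\|_2\right]\le2e^{-\alpha^2\ell/2}.
\end{equation}

\textbf{Lower bound.} If $d/\tau<30$, the claimed bound is less than $d+1$, and any full-dimensional $P$ works. Otherwise take $H=\lceil2\tau\rceil\le5\tau/2$, so that $m\ge d/H-2\ge d/(3\tau)$. Set $\alpha=1/2$. By~\eqref{eq:hoef} and a union bound over pairs, there is a set $\mathcal A$ of
\[
M=\lfloor e^{m/16}\rfloor\ge\tfrac12e^{d/(48\tau)}
\]
unit vectors in $\R^m$ with $|\ip a{a'}|\le1/2$ for $a\ne a'$. Regard $\R^m$ as a subspace of each $\R^{m_i}$. For $B\subseteq\mathcal A$ define
\[
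P_B=\{p_{i,\pm a}:i\le H,\ a\in B\}\cup\{p_{i,\pm e_j/2}:i\le H,\ j\le m_i\}\subseteq J_H .
\]
The second part makes $P_B$ full-dimensional. For $a\in\pm\mathcal A$, the only point of $P_{\mathcal A}$ at which $f_{i,a}$ is positive is $p_{i,a}$.

Let $S\subseteq P_{\mathcal A}$ be a $\tau$-coreset with center $c$. Call block $i$ \emph{light} if $t_i(c)\le1/\tau$. The numbers $t_i(c)$ are nonnegative and sum to $1$, so at least $H-\tau\ge\tau$ blocks are light. For a light block the right side of~\eqref{eq:key} is positive. Hence, for every light $i$ and every $a\in\mathcal A$, the set $S$ contains $p_{i,a}$ or $p_{i,-a}$. Using $e^s\ge s$,
\[
|S|\ge\tau M\ge\frac\tau2e^{d/(48\tau)}\ge\frac d{192}e^{d/(96\tau)} .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:join}}
We have $d/H\ge10L\ge10$, so $m\ge d/H-2\ge0.8\,d/H\ge8L$. Put $\alpha=\sqrt{2L/m}\le1/2$. Then $2Ne^{-\alpha^2m/2}=2/3$. By~\eqref{eq:hoef}, for any $N$ vectors $v\in\R^{m_i}$ there is a unit vector $a$ with $|\ip va|\le\alpha\|v\|_2$ for all of them.

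Suppose that $c+(J_H-c)/\tau\subseteq Q\subseteq J_H$, where $Q$ is a polytope and $c\in J_H$. Choose $i$ with $t_i(c)\le1/H$.

\textbf{Few vertices.} Choose $a$ as above for the components $v_i$ of the vertices of $Q$, with $\ip{v_i(c)}a\ge0$. Each vertex has $\|v_i\|_2\le t_i$, so $f_{i,a}\le0$ on $Q$. By~\eqref{eq:key}, $1-\alpha\le(\tau-1)\alpha/H$.

\textbf{Few facets.} The polytope $Q'=c+\tau(Q-c)$ contains $J_H$. Since $\sum_jt_j=1$, each of its facet inequalities can be written as $\sum_j(\ip{g_j}{v_j}+s_jt_j)\ge0$. It holds at $p_{i,v}$ whenever $\|v\|_2\le1$, so $s_i\ge\|g_i\|_2$. Choose $a$ as above for the vectors $g_i$ of all facets, with $\ip{v_i(c)}a\ge0$. Then $p_{i,a/\alpha}\in Q'$, and so $c+(p_{i,a/\alpha}-c)/\tau\in J_H$. At this point the inequality $\ip{v_i}a\le t_i$ gives $1/\alpha\le1+(\tau-1)/H$.

In both cases,
\[
\tau\ge1+\frac{H(1-\alpha)}\alpha\ge1+H\sqrt{\frac m{8L}}\ge1+\sqrt{\frac{Hd}{10L}}\ge1+H .
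\]
For $H=\lfloor d/(10L)\rfloor$ the right side is at least $d/(10L)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Take a simplex of maximal volume with vertices in $P$. All barycentric coordinates of points of $K$ lie in $[-1,1]$. Shrinking by $d+2$ about its centroid makes them nonnegative. So $d+1$ points of $P$ always give distortion $d+2$.

\textbf{Merging.} If $N\ge d+d^{0.6}$, then $N-d\ge N^{0.6}/2$, while $\sqrt{d\log d}\le CN^{0.55}$. Put $\tau=500d/\log N$, which is at least $9$ since $N\le e^d$. The size in Theorem~\ref{thm:merge} is then at most $d+CN^{0.59}$. This is at most $N$ once $N$ exceeds an absolute constant, and for smaller $N$ the simplex suffices.

If $d<10\log(3N)$, the lower bound follows from $\tau\ge1$. Otherwise Theorem~\ref{thm:join} proves it for convex bodies. For finite sets, take a finite $P\subseteq J_H$ whose hull contains a translate of $J_H/2$. A $\tau$-coreset for $P$ is a $2\tau$-coreset for $J_H$.

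\textbf{Pruning.} If $N/d$ exceeds a large absolute constant, apply the upper bound of Theorem~\ref{thm:prune} with $\tau=12d/\log(N/d)$. Otherwise use the simplex. A $\tau$-coreset is also a $2\tau$-coreset, so the lower bound of Theorem~\ref{thm:prune} gives $2\tau_{\rm prune}(d,N)\ge d/(96\log(192N/d))$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}
We may assume $d/\tau\ge30$. Take $H$, $\mathcal A$, $M$, $\alpha=1/2$ and the sets $P_B$ from Section~\ref{sec:prune}. Let $g_\vartheta$ summarize $P_B$ with center $c$.

If $a\in\mathcal A\setminus B$, then all queries $f_{i,\pm a}$ are nonpositive on $P_B$, so $g_\vartheta(f_{i,\pm a})\le0$. If $a\in B$, then~\eqref{eq:key} for a light block shows that $g_\vartheta$ is positive on one of these queries. Thus $B$ is determined by which of $2HM$ fixed queries get a positive answer. These answers are determined by the signs of $2HM2^W$ polynomials of degree at most $2^W$. By Theorem~\ref{thm:signs},
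\[
2^M\le\left(100\,HM\,4^W\right)^W .
\]
Since $H\le d\le W$ and $\log_2M\le2\sqrt M$, we get $M\le CW^2+2W\sqrt M$, and hence $M\le CW^2$. Together with $M\ge\frac12e^{d/(48\tau)}$ this gives $d/\tau\le C\log W$. \qed

\subsection{Proof of Theorem~\ref{thm:asym}}
Apply Lemma~\ref{lem:span} with $k=d$, so that $n=2d+1$ and $R=1$. Let $o$ attain $\mu$, and put $p_i'=o-(p_i-o)/\mu\in K$. Let $S$ consist of all $p_i$ and $p_i'$. Its hull contains $o$, $\bar p=\frac1n\sum_ip_i$ and $c=(\bar p+o)/2$.

Let $f$ be affine with $f\le0$ on $S$. The inequality $f(p_i')\le0$ gives $|f(p_i)|\le(\mu+1)|f(o)|$. By the Cauchy--Schwarz inequality, for $y\in K$,
\[
f(y)^2\le\sum_if(p_i)^2\le n(\mu+1)\,|f(o)|\,|f(\bar p)|\le n(\mu+1)f(c)^2 .
\]
Lemma~\ref{lem:dual} gives the stated distortion. For pruning, replace each $p_i'$ by at most $d+1$ points of $P$ whose hull contains it.

Finally, let $o\in J_H$ have $v_i=0$ and $t_i=1/H$ for all $i$, and put $\mu=2H-1$. For $y\in J_H$, the $i$th block of $o-(y-o)/\mu$ has $\|v_i\|_2\le1/\mu$ and $t_i\ge((\mu+1)/H-1)/\mu=1/\mu$. So this point lies in $J_H$. \qed

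\subsection{Proof of Corollary~\ref{cor:bm}}
By Theorem~\ref{thm:merge}, each of the $\mathcal N$ bodies is within distance $9$ of a polytope with at most $e^{Cd}$ vertices. So every convex body is within distance $9\tau$ of one of these polytopes. Define a scheme whose parameters are an affine map and $\lceil\log_2\mathcal N\rceil$ numbers whose signs select a polytope. Let $g_\vartheta(f)$ be the maximum of $f$ on the image of the selected polytope. Whether it is positive is determined by the selecting signs and the signs of at most $\mathcal Ne^{Cd}$ affine functions of $\vartheta$. Hence the scheme has complexity $W\le C(\log\mathcal N+d^2)$. It $9\tau$-summarizes every full-dimensional finite set, so $W\ge e^{d/(C\tau)}$ by Theorem~\ref{thm:any}. \qed

\end{document}
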